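# The limit of nested bounds tightening on linear constraints is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility Based Bounds Tightening is the first level of a hierarchy of range reduction methods known as shaving. Level $k$ discards a value of a variable when level $k-1$ refutes it. For linear constraints on $n$ continuous variables, the limits of level 1 and of level $n$ can both be computed in polynomial time by linear programming. We prove that the levels in between are intractable. When $k$ is part of the input, it is EXPTIME-complete to decide whether the exact limit of level $k$ leaves a given range unchanged or shrinks it to a point, even for feasible systems. For each fixed $k$ the limit is still given by a linear program of polynomial size. We construct sparse systems on which the encoding length of this program is optimal up to a logarithmic factor.

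**Keywords:** global optimization, range reduction, shaving, kB-consistency, fixed points, computational complexity.

## 1 Introduction

This paper concerns range reduction for systems of the form

$$Ax\le b,\qquad x\in X^0, \tag{1}$$

where $x\in\mathbb R^n$ is a vector of continuous variables, $X^0$ is a bounded box, and the data are rational. Such systems occur as linear parts or relaxations of the subproblems in spatial Branch-and-Bound. We store $A$ as a list of its nonzero entries. We write $N$ for $n$ plus the number of these entries, and $\Lambda$ for the encoding length of (1).

Feasibility Based Bounds Tightening (FBBT) repeatedly shrinks the box using one constraint at a time. It may need infinitely many iterations, but Belotti, Cafieri, Lee and Liberti [1] showed that its limit is the solution of a Linear Program (LP); see also [2]. Optimization Based Bounds Tightening (OBBT) solves $2n$ LPs and returns the smallest box containing the feasible set.

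The two methods are the ends of a hierarchy that goes back to Lhomme [3]. Level 1 is FBBT. Level $k$ fixes a variable, runs level $k-1$, and discards the chosen value if the box becomes empty. In Constraint Programming this is called shaving, or $(k+1)$B-consistency. Variants of level 2 are used in global optimization under the names probing and aggressive bounds tightening [4, 5]. On (1), level $n$ coincides with OBBT. Since both ends have limits computable in polynomial time, one might expect the theorem of [1] to hold for the whole hierarchy.

The earlier complexity results that we know of concern discrete or discretized domains. Upper bounds for shaving in terms of the number of representable values are given in [3, 6]. With integer variables, the fixed point problem for FBBT is NP-complete [2]. On finite domains, deciding whether strong $k$-consistency can be established is EXPTIME-complete [7], and requires time with an exponent linear in $k$ [8]. That method stores tables of tuples, whereas shaving stores only a stack of $k$ boxes and so runs in polynomial space on finite domains. The Boolean analogue of the shaving level, tree resolution space, is PSPACE-complete [9]. In these hardness results the underlying feasibility problem is NP-hard, while for (1) it is in P.

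Our main result is that the theorem of [1] does not extend to the hierarchy. Let $\Phi_k$ be the limit of level $k$.

- With $k$ in the input, it is EXPTIME-complete to decide whether a range $[0,1]$ of a feasible system is still $[0,1]$ in $\Phi_k$ or has become $\{1\}$ (Thm. 6.1).
- For fixed $k\ge3$ and $\beta<k/2$, no deterministic multitape Turing machine decides this in time $O(\Lambda^\beta)$ (Thm. 6.2). No complexity hypothesis is needed.
- The box $\Phi_k$ is given by an LP with $O((2n)^{k-1}N)$ nonzeros (Thm. 2.2). For fixed $k$ there are systems on which this LP has $O(n^k\log n)$ bits, and every LP with the endpoints of $\Phi_k$ in a basic solution has $\Omega(n^k)$ bits (Thm. 6.3).

As in [1], these statements concern the exact limit, with no rounding or stopping tolerance. They do not say that good bounds are hard to find, since OBBT returns a box inside $\Phi_k$ in polynomial time.

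The proof makes level $k$ carry out $q^k$ iterations of a piecewise linear map using only $O(kq)$ variables, whose bounds serve as memory. The closest earlier work on such iterations is that of Balaji et al. [10], who proved EXPTIME-completeness for finite-horizon value iteration by comparing two coordinates of an iterate. We need the sign of a single coordinate instead, and give a separate simulation for that purpose.

Sect. 2 defines the hierarchy and gives the LP. Sect. 3 shows how to hide a constraint from the lower levels. Sect. 4 uses hidden constraints to iterate a map, and Sect. 5 builds a map that simulates a machine. The lower bounds follow in Sect. 6.

## 2 The shaving hierarchy

### 2.1 Stable boxes

A *box* is a nonempty product $X$ of compact intervals $X_j=[x_j^L,x_j^U]$. For $t\in X_j$, let $X[j,t]$ be $X$ with $X_j$ replaced by $\{t\}$. The boxes $X[j,x_j^L]$ and $X[j,x_j^U]$ are the lower and upper *sides* of $X$ for $x_j$. If $X_j$ is a point, both equal $X$. The *hull* of a family of boxes is the smallest box containing them.

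We call the inequalities of $Ax\le b$ *rows*, and assume that each has a nonzero coefficient. A box *meets* a row if one of its points satisfies that row.

**Definition.** A box is *0-stable* if it meets every row. For $k\ge1$, it is *$k$-stable* if each of its sides contains a $(k-1)$-stable box.

When FBBT processes a row, it replaces $X$ by the hull of the points of $X$ satisfying that row. Its nonempty fixed points are therefore the 1-stable boxes. Equations and constraints $b^L\le a\cdot x\le b^U$ with $b^L\le b^U$ can be split into two rows, because a box meeting both rows contains a point satisfying both.

**Lemma 2.1.**

1. *The hull of two $k$-stable boxes is $k$-stable.*
2. *For $k\ge1$, a $k$-stable box is $(k-1)$-stable.*
3. *A feasible point is $k$-stable for all $k$, and each side of an $n$-stable box in $X^0$ contains a feasible point.*

*Proof.* Item 1 is clear for $k=0$. For $k\ge1$, each side of the hull contains a side of one of the two boxes. Item 2 follows because a $k$-stable box is the hull of $(k-1)$-stable boxes, one from each side. The first claim of item 3 follows by induction on $k$. For the second, start from the given side and apply the definition to each of the other $n-1$ variables in turn. The result is a 0-stable box consisting of one point. □

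### 2.2 The limit as a Linear Program

**Theorem 2.2.** *Let $k\ge1$. If $X^0$ contains a $k$-stable box, it contains a greatest one. An LP with $O((2n)^{k-1}N)$ nonzeros returns this box when it exists, and is infeasible otherwise.*

*Proof.* Take a rooted tree of depth $k-1$ in which every internal node has one child for each of the $2n$ sides. Give each node $2n$ variables, representing the endpoints of a box. Require that every box be nonempty, that the root box lie in $X^0$, and that every child box lie in the corresponding side of its parent. These conditions are linear.

At each leaf, with endpoints $x^L,x^U$, impose for every row $i$

$$\mu_i=\sum_{a_{ij}>0}a_{ij}x_j^L+\sum_{a_{ij}<0}a_{ij}x_j^U,\qquad \mu_i+|a_{ij}|(x_j^U-x_j^L)\le b_i\quad(a_{ij}\ne0).$$

The minima of $a_i\cdot x$ on the two sides for $x_j$ are $\mu_i$ and $\mu_i+|a_{ij}|(x_j^U-x_j^L)$. Hence these constraints, a compact form of those in [1], express 1-stability. The feasible root boxes are thus exactly the $k$-stable boxes in $X^0$.

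Maximize the sum of the widths at the root. An optimal root box contains every other feasible root box, since otherwise their hull would be feasible and have a larger sum. □

Let $\Phi_k$ be this greatest box, or $\emptyset$ if there is none. By Lemma 2.1, $\Phi_1\supseteq\Phi_2\supseteq\cdots$, and $\Phi_k$ is the OBBT box for all $k\ge n$.

One *round* of level $k$ replaces each $X_j$ by the hull of the values $t$ for which $X[j,t]$ contains a $(k-1)$-stable box.

**Proposition 2.3.** *Starting from $X^0$, the rounds of level $k$ converge to $\Phi_k$.*

*Proof.* The iterates decrease, and each contains all $k$-stable boxes in $X^0$. If an iterate is empty we are done. Otherwise let $X^*$ be their intersection. The $(k-1)$-stable boxes in $X^0$ form a compact set, being a polytope in the space of endpoints. Each endpoint produced in a round is therefore witnessed by such a box inside the previous iterate. A limit point of the witnesses for a given endpoint lies in the corresponding side of $X^*$. Hence $X^*$ is $k$-stable. □

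## 3 Hiding constraints from the lower levels

A *ranked system* is a system (1) in which each row $i$ has a rank $\rho_i\in\{0,\dots,k\}$. A box is *$r$-admissible* if

- it meets every row of rank at most $r$, and
- when $r\ge1$, each of its sides contains an $(r-1)$-admissible box.

Thus a row is ignored once the remaining depth falls below its rank. A point satisfying all rows of rank at most $r$ is $r$-admissible.

Ranks can be simulated by ordinary linear constraints. Choose $M>0$ such that $a_i\cdot x-b_i\le M$ for all $i$ and all $x\in X^0$. The *locked system* has additional variables $u_e,u'_e\in[0,1]$ for $1\le e\le k$, and rows

$$u'_e\le u_e,\qquad\qquad a_i\cdot x+M\sum_{e=1}^{\rho_i}(u_e-u'_e)\le b_i. \tag{2}$$

It has the same feasible vectors $x$ as the ranked system. However, row $i$ has no effect until one level has been spent on each of its $\rho_i$ pairs.

**Lemma 3.1.** *A box $X\subseteq X^0$ is $k$-admissible if and only if $X\times U$ is $k$-stable for (2) for some box $U\subseteq[0,1]^{2k}$.*

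*Proof.* We first show by induction on $r\le k$ that if $X\times U$ is $r$-stable then $X$ is $r$-admissible. The condition on sides follows from the induction hypothesis. It remains to show that $X$ meets each row $i$ with $\rho_i\le r$.

In any 1-stable box, the upper endpoint of $u'_e$ is at most that of $u_e$, since the upper side for $u'_e$ meets $u'_e\le u_e$. So $u'_e\le u_e$ holds throughout the upper side for $u_e$. For $e=1,\dots,r$ in turn, pass to an $(r-e)$-stable box in this side. We reach a 0-stable box on which $u_e-u'_e\ge0$ for all $e\le r$. A point of this box satisfying row $i$ of (2) satisfies $a_i\cdot x\le b_i$.

For the converse, let $U$ be a box in which $f$ of the pairs $(u_e,u'_e)$ are fixed at $(0,0)$ or $(1,1)$, while the others are free in $[0,1]^2$. We claim that if $X\subseteq X^0$ is $r$-admissible and $0\le r'\le r-f$, then $X\times U$ is $r'$-stable. The case $f=0$, $r'=r=k$ gives the lemma.

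Let $r'=0$. The rows $u'_e\le u_e$ are met. If some pair $e\le\rho_i$ is free, set it to $(0,1)$ and set $u=u'$ in the other pairs. Row $i$ of (2) then holds by the choice of $M$. Otherwise $\rho_i\le f\le r$, so $X$ meets $a_i\cdot x\le b_i$, and row $i$ of (2) is met again.

Let $r'\ge1$. A side for a variable $x_j$ contains $X'\times U$ with $X'$ being $(r-1)$-admissible. A side for $u_e$ or $u'_e$ contains $X\times U'$, where $U'$ has the same form as $U$ and at most $f+1$ fixed pairs. Both boxes are $(r'-1)$-stable by induction on $r'$. □

Consequently, when $\Phi_k$ is nonempty for the locked system, its $x$-part is the greatest $k$-admissible box.

## 4 Iterating a map by shaving

Call $F:\mathbb R^D\to\mathbb R^D$ a *max-average map* if $F_c(v)=\max_{\pi\in\Pi_c}\pi\cdot v$, where each $\Pi_c$ is a finite nonempty set of rational probability vectors. Such a map is monotone, does not increase the maximum norm $\|\cdot\|$, and satisfies

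$$F(\lambda v+t\mathbf 1)=\lambda F(v)+t\mathbf 1\qquad(\lambda\ge0,\ t\in\mathbb R). \tag{3}$$

Its iterates $F^T$ have the same three properties.

### 4.1 The system

Fix $F$ and integers $k,q\ge1$, and put

$$\theta=kq+1,\qquad H=4\theta+3,\qquad W=H\theta,\qquad \delta_l=(1+2\theta)^{1-l}.$$

Let $v\in\mathbb Q^D$ satisfy $\|v\|\le\delta_k$. The number to be computed is

$$\varphi=F^{q^k}(v)_1 .$$

The variables are $x_0\in[0,1]$ and $y^l_{s,c}\in[-1,W]$, for $1\le l\le k$, $0\le s\le q$ and $1\le c\le D$. Those with superscript $l$ form *layer* $l$, and $y^l_s$ denotes the vector $(y^l_{s,c})_c$. For all $1\le s\le q$ and $1\le c,c'\le D$, the rows and their ranks are

$$y^1_{s,c}\ge\pi\cdot y^1_{s-1}\qquad(\pi\in\Pi_c;\ \text{rank }0), \tag{4}$$

$$y^l_{s,c}\ge y^{l-1}_{q,c}\qquad(2\le l\le k;\ \text{rank }l-1), \tag{5}$$

$$y^l_{0,c}\ge(1+\theta)\,y^{l+1}_{s-1,c}-\theta\,y^{l+1}_{s,c'}\qquad(1\le l<k;\ \text{rank }l-1), \tag{6}$$

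$$y^k_{0,c}\ge Wx_0+(1-x_0)v_c\qquad(\text{rank }k-1), \tag{7}$$

$$Wx_0\ge y^k_{q,1}\qquad(\text{rank }k-1). \tag{8}$$

The variable on the left of a row is its *head*. The point $P^*$ with $x_0=1$ and all $y^l_{s,c}=W$ satisfies every row.

Each layer uses the layer below as a subroutine, $q$ times in succession. Fixing $y^l_{s,c}$ at its lower endpoint activates rows (6), which pass the lower bounds of $y^l_{s-1}$ down to layer $l-1$. Row (5) returns the result. The ranks prevent the different calls from interfering with one another.

### 4.2 Bounds that shaving must reach

An underline denotes a lower endpoint.

**Lemma 4.1.** *If $1\le l\le k$ and $X$ is $l$-admissible, then $\underline y^l_s\ge F^{q^{l-1}}(\underline y^l_{s-1})$ for $1\le s\le q$.*

*Proof.* Fix $s,c$ and let $t=\underline y^l_{s,c}$. The lower side for $y^l_{s,c}$ contains an $(l-1)$-admissible box $X'$. If $l=1$, then $X'$ meets the rows (4). Hence $t\ge\pi\cdot\underline y^1_{s-1}$ for all $\pi\in\Pi_c$, as required.

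Let $l\ge2$, and let $g_0,\dots,g_q$ be the lower endpoints of $y^{l-1}_0,\dots,y^{l-1}_q$ in $X'$. Every side of $X'$ meets the rows of rank $l-2$, and $y^l_{s,c}=t$ throughout $X'$. Applying (6) on the lower sides for the coordinates of $y^{l-1}_0$ gives

$$g_0\ge(1+\theta)\underline y^l_{s-1}-\theta t\mathbf 1 .$$

The induction hypothesis for $X'$, used $q$ times, together with monotonicity and (3), yields

$$g_q\ge(1+\theta)F^{q^{l-1}}(\underline y^l_{s-1})-\theta t\mathbf 1 .$$

Finally, $X'$ meets the row (5) with head $y^l_{s,c}$, so $t\ge g_{q,c}$. Rearranging gives $t\ge F^{q^{l-1}}(\underline y^l_{s-1})_c$. □

### 4.3 Boxes that shaving cannot shrink

Put $h^l_s=H(1+(l-1)q+s)$. These numbers increase by $H$ with $s$, and satisfy $h^l_0=h^{l-1}_q$ and $H\le h^l_s\le W$.

Let $1\le l\le k$ and $\|g\|\le\delta_l$. Write $g_s=F^{sq^{l-1}}(g)$, so that $\|g_s\|\le\delta_l\le1$. An *$l$-frame with input $g$* is a box $X\subseteq X^0$ with the following properties.

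- **(F1)** For $l'<l$, the range of $y^{l'}_{s,c}$ is $[-1,h^{l'}_s]$.
- **(F2)** The range of $y^l_{s,c}$ is $[g_{s,c},h^l_s]$.
- **(F3)** If $l<k$, the ranges in layer $l+1$ lie in $[-1,3]$, and the right-hand side of each row (6) with head $y^l_{0,c}$ has minimum at most $g_{0,c}$ on $X$. If $l=k$, then $g=v$ and the range of $x_0$ is $[0,1]$.

**Lemma 4.2.** *Suppose $\varphi\le0$. Every side of an $l$-frame contains an $(l-1)$-admissible box, except possibly the side $x_0=1$ of a $k$-frame.*

*Proof.* We use induction on $l$. Let $X$ be an $l$-frame. Call the variables of layers $1,\dots,l$ *inner* and the others *outer*.

The only rows of rank at most $l-1$ that involve outer variables are the rows (6) with head in layer $l$ if $l<k$, and the rows (7), (8) if $l=k$. Call these the *entry rows*. Any sub-box of $X$ that retains the outer ranges meets all entry rows. For (6) this follows from (F2) and (F3). For (7) take $x_0=0$, and for (8) take $x_0=1$.

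Let $P^+$ assign to every inner variable its upper endpoint. Let $P^-$ agree with $P^+$ on layer $l$ and equal $-1$ on the lower layers. Both satisfy all rows involving only inner variables. Indeed, rows whose variables all equal $-1$ hold with equality, and the remaining rows (4), (5) hold by the ordering of the $h^{l'}_s$. In each remaining row (6) the right-hand side has the form

$$(1+\theta)h^{l'}_{s-1}-\theta h^{l'}_s=h^{l'}_{s-1}-W\le-H\le-1 .$$

*Case 1: an upper side for an inner variable, a lower side in a layer below $l$, or the lower side for some $y^l_{0,c}$.* Fix the inner variables at, respectively, $P^+$, $P^-$, or $P^+$ with $y^l_{0,c}$ lowered to $g_{0,c}$. The last change preserves the rows on inner variables, since $y^l_{0,c}$ occurs in them only on the right and with a nonnegative coefficient. Retain the outer ranges. The resulting box meets all rows of rank at most $l-1$, and each of its points satisfies all rows of rank at most $l-2$. It is therefore $(l-1)$-admissible.

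*Case 2: $l<k$ and the side is for an outer variable.* Take any point of the side with inner part $P^+$. By (F3), each entry row has right-hand side at most $3(1+\theta)+\theta=H\le h^l_0$. The point thus satisfies all rows of rank at most $l-1$.

*Case 3: the lower side for $y^l_{s,c}$ with $s\ge1$.* Put $t=g_{s,c}$. If $l=1$, the side itself is 0-admissible: it retains the outer ranges, and its lower corner satisfies (4).

If $l\ge2$, put

$$g'=(1+\theta)g_{s-1}-\theta t\mathbf 1,\qquad\text{so that}\qquad\|g'\|\le(1+2\theta)\delta_l=\delta_{l-1}.$$

Define a sub-box $X'$ of the side as follows. Keep $y^l_{s,c}=t$, and lower the upper endpoints of the other variables of layer $l$ to $3$. Give layer $l-1$ the ranges prescribed by (F2) for an $(l-1)$-frame with input $g'$. Leave all other ranges unchanged.

We check that $X'$ is an $(l-1)$-frame with input $g'$. Only the condition on minima in (F3) needs proof. Consider a row (6) with head in layer $l-1$. If its subtracted variable is $y^l_{s,c}$, the minimum of its right-hand side is the corresponding coordinate of $g'$. Otherwise the subtracted variable can be set to $3$. The minimum is then at most $(1+\theta)-3\theta\le-1$, which is no larger than any coordinate of $g'$.

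By induction, every side of $X'$ contains an $(l-2)$-admissible box. In particular $X'$ meets all rows of rank at most $l-2$. It meets the entry rows of $X$ because it retains the outer ranges. The remaining rows of rank $l-1$ are the rows (5) with head in layer $l$. By (3), the lower endpoint of $y^{l-1}_q$ in $X'$ is

$$F^{q^{l-1}}(g')=(1+\theta)g_s-\theta t\mathbf 1 .$$

Its coordinate $c$ equals $t$, so the row with head $y^l_{s,c}$ is met. All its coordinates are at most $1$, while every other head can be set to $3$. Hence $X'$ is $(l-1)$-admissible.

*Case 4: $l=k$ and the side is $x_0=0$.* Take the box of Case 3 for $(s,c)=(q,1)$, and replace the range of $x_0$ by $\{0\}$. The argument of Case 3 used this range only to meet (7) and (8). The rows (7) hold at $x_0=0$, and (8) holds because $y^k_{q,1}=\varphi\le0$. □

**Proposition 4.3.** *The locked system obtained from (4)–(8) is feasible. If $\varphi>0$, the range of $x_0$ in $\Phi_k$ is $\{1\}$. If $\varphi\le0$, this range is $[0,1]$, and the lower endpoint of $y^k_{q,1}$ in $\Phi_k$ is $\varphi$.*

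*Proof.* The point $P^*$, with all $u_e=u'_e=0$, is feasible. By Lemma 3.1 it suffices to study $k$-admissible boxes in $X^0$.

In such a box, let $\lambda=\underline x_0$. Every side meets (7) and (8), and the right-hand side of (7) increases with $x_0$. Hence $\underline y^k_0\ge W\lambda\mathbf 1+(1-\lambda)v$ and $W\lambda\ge\underline y^k_{q,1}$. Lemma 4.1 and (3) give

$$W\lambda\ \ge\ \underline y^k_{q,1}\ \ge\ W\lambda+(1-\lambda)\varphi . \tag{9}$$

If $\varphi>0$, this forces $\lambda=1$.

If $\varphi\le0$, take the hull of the $k$-frame and $P^*$. Its upper sides contain $P^*$, which satisfies all rows. Its lower sides contain those of the frame. By Lemma 4.2 it is $k$-admissible. In this box $x_0$ has range $[0,1]$ and $\underline y^k_{q,1}=\varphi$. By (9), no $k$-admissible box has a smaller value of $\underline y^k_{q,1}$. □

We may take $M=(2\theta+2)W$ in (2). For fixed $F$, the locked system then has $O(kq)$ variables and rows, and $O(k)$ nonzeros per row. Outside the $D$ rows (7), all its numbers have $O(\log(2kq))$ bits.

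## 5 A max-average map that simulates a machine

A *queue machine* has a finite set of states, an alphabet $\{1,\dots,\gamma\}$, and a nonempty queue. For each state $p$ and symbol $a$ it has one rule $\tau=(p,a,p',w)$. In state $p$ with $a$ at the front, it removes $a$, appends the nonempty word $w$, and enters state $p'$.

A deterministic multitape Turing machine running in time $T$, with $T$ at least the input length, is simulated by a queue machine in $O(T^2)$ steps. In the standard simulation the queue holds the tapes as tracks, with one cell buffered in the state, and is rotated a bounded number of times per move. At the end, the machine keeps rotating its queue in a unique accepting or rejecting state.

We store the queue in the digits of a number, as is done for stacks in [11]. Selecting a rule by a maximum adds an unwanted term to every coordinate. We arrange for these terms to telescope as differences of squares, much as in the sawtooth expansion of the square function [12].

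**Lemma 5.1.** *For every queue machine there are a max-average map $F$, a power of two $B$, and an encoding of configurations $C$ by rational vectors $E(C)$ such that*

$$F(E(C))=B^{-2}E(C')$$

*whenever $C'$ is the successor of $C$. Moreover, $E(C)_1>0$ if and only if $C$ is in the accepting state. The vectors $E(C)$ have bounded norm, and their encoding length is linear in the length of the queue.*

*Proof.* Constants in $O(\cdot)$ below depend on the machine, but not on $B\ge2$ or on the configuration. For a word $w=w_1\cdots w_r$ put $[w]=\sum_i w_iB^{1-i}$. For a queue $a_1\cdots a_m$ put

$$\xi=[a_1\cdots a_m],\qquad\eta=B^{-m}.$$

Then $\xi=a_1+O(1/B)$ and $\eta\le1/B$. Applying the rule $\tau=(p,a,p',w)$ gives

$$\xi'=B(\xi-a+[w]\eta),\qquad\eta'=B^{1-|w|}\eta . \tag{10}$$

Let $z\in\mathbb R^D$ list the indicators $z_p$ of the states, with the accepting state first, followed by $1,\xi,\eta,\xi\eta,\eta^2$. Add a last coordinate that makes the sum of all coordinates zero. Then $\|z\|=O(1)$. By (10), for each rule $\tau$ there is a rational matrix $G_\tau$, with entries $O(B)$, such that $z'=G_\tau z$ whenever $\tau$ applies.

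Define the *score* of $\tau$ by

$$\sigma_\tau(z)=\xi^2-(\xi-a+[w]\eta)^2-(1-z_p).$$

The term $\xi^2$ cancels on expansion. Thus $\sigma_\tau$ is a linear form in the coordinates of $z$, with coefficients $O(1)$, and we regard it as defined on all of $\mathbb R^D$. On a configuration with front symbol $a_1$,

$$\sigma_\tau(z)=\xi^2-(a_1-a)^2-(1-z_p)+O(1/B).$$

So the score of the applicable rule exceeds every other score by at least $1-O(1/B)$. By (10), it equals $\xi^2-B^{-2}\xi'^2$.

For $v\in\mathbb R^D$, let $\bar v$ be the mean of its coordinates and let $\hat v=v-\bar v\mathbf 1$. For a rational $\alpha>0$, put

$$F_c(v)=\max_\tau\Big(\bar v+\alpha\,\sigma_\tau(\hat v)+B^{-2}(G_\tau\hat v)_c\Big),\qquad E(C)=z-\alpha\xi^2\mathbf 1 .$$

Each linear form in the maximum takes the value $1$ at $v=\mathbf 1$, and has coefficients $1/D+O(\alpha)+O(1/B)$. Choose $\alpha$ small and then $B$ large, so that:

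- all these coefficients are positive, which makes $F$ a max-average map;
- $\alpha\xi^2<1$ on all configurations, which gives the claim about $E(C)_1$;
- the margin $\alpha(1-O(1/B))$ exceeds all differences between the terms $B^{-2}(G_\tau z)_c$, which are $O(1/B)$.

For $v=E(C)$ we have $\bar v=-\alpha\xi^2$ and $\hat v=z$. The applicable rule attains the maximum in every coordinate, so

$$F_c(E(C))=-\alpha\xi^2+\alpha(\xi^2-B^{-2}\xi'^2)+B^{-2}z'_c=B^{-2}E(C')_c .$$

The bounds on the norm and encoding length follow from the definition of $E$. □

By (3), for every $T$ the number $F^T(E(C))_1$ is positive exactly when the machine started at $C$ is in the accepting state after $T$ steps. This remains true if $E(C)$ is multiplied by a positive number.

## 6 Complexity results

**Theorem 6.1.** *Given a feasible system (1), a level $k$, and a variable with initial range $[0,1]$, it is EXPTIME-complete to decide whether its range in $\Phi_k$ contains $0$. Hardness holds even if this range is promised to be $[0,1]$ or $\{1\}$. For arbitrary systems (1), with $k$ in the input, deciding whether $\Phi_k=\emptyset$ is also EXPTIME-complete.*

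*Proof.* We may replace $k$ by $\min(k,n)$. The LP of Thm. 2.2 then has exponential size, so both problems are in EXPTIME.

Take a language in EXPTIME. A fixed queue machine decides it on inputs of length $\nu$ within $2^k$ steps, where $k$ is a polynomial in $\nu$. Let $F$ be given by Lemma 5.1, and take $q=2$. Let $v$ be the encoding of the initial configuration, scaled so that $\|v\|\le\delta_k$. The locked system of Sect. 4 can be written in polynomial time, and $\varphi>0$ exactly when the input is accepted. By Prop. 4.3, the range of $x_0$ in $\Phi_k$ is $\{1\}$ for accepted inputs and $[0,1]$ for rejected ones. Since EXPTIME is closed under complement, this proves the first two claims.

For the last claim, add the row $x_0\le0$ with rank $k$ before locking. A box is $k$-admissible for the enlarged system exactly when it was so before and its range for $x_0$ contains $0$. By Lemma 3.1, $\Phi_k$ is now empty exactly for accepted inputs. □

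Since $\mathrm P\ne\mathrm{EXPTIME}$, no algorithm running in time polynomial in $\Lambda$ and $k$ can approximate the endpoints of $\Phi_k$ with error less than half the initial widths.

**Theorem 6.2.** *Fix $k\ge3$ and $\beta<k/2$. No deterministic multitape Turing machine distinguishes the ranges $[0,1]$ and $\{1\}$ in Thm. 6.1 at level $k$ in time $O(\Lambda^\beta)$.*

*Proof.* Choose $\beta'$ with $\max(1,\beta)<\beta'<k/2$. By the time hierarchy theorem for multitape machines [13], some language is decidable in time $O(\nu^{k/2})$ but not in time $O(\nu^{\beta'})$. A queue machine decides it in $O(\nu^k)$ steps, hence within $q^k$ steps for some $q=O(\nu)$.

Apply the preceding reduction with these values of $k$ and $q$. The system has encoding length $O(\nu\log\nu)$. It can be written in time $\nu\log^{O(1)}\nu$: the only long arithmetic consists of a bounded number of operations on $O(\nu)$-bit integers, for which we use fast multiplication [14]. An $O(\Lambda^\beta)$ algorithm would therefore decide the language in time $\nu^{\max(1,\beta)}\log^{O(1)}\nu=O(\nu^{\beta'})$, a contradiction. □

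Finally, the exponent in the size of the LP of Thm. 2.2 cannot be lowered, however much time is spent constructing the LP.

**Theorem 6.3.** *For each fixed $k\ge1$ there are feasible systems (1), with arbitrarily large $n$, $N=O(n)$ and numbers of $O(\log n)$ bits, with the following property. The LP of Thm. 2.2 has encoding length $O(n^k\log n)$, and every rational LP having the endpoints of $\Phi_k$ among the coordinates of a basic solution has encoding length $\Omega(n^k)$.*

*Proof.* Use the locked system of Sect. 4 with

$$F(v_1,v_2)=\big((v_1+v_2)/2,\ v_2\big),\qquad v=(-\delta_k,0).$$

Then $n=\Theta(q)$, and the upper bounds follow from the counts given above. Here $\varphi=-\delta_k2^{-q^k}$. By Prop. 4.3, $\Phi_k$ has an endpoint whose reduced denominator is at least $2^{q^k}$.

A basic solution of an LP of encoding length $\Lambda'$ solves a nonsingular square subsystem. Clear the denominators in each equation. The absolute value of the determinant is then at most the product of the $\ell_1$-norms of the rows, which is $2^{O(\Lambda')}$. By Cramer's rule, this bounds the denominator of every coordinate. Hence $\Lambda'=\Omega(q^k)=\Omega(n^k)$. □
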